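# The Small-Noise Price of Delayed Mode Detection: Exact Control Barrier Conditions for Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions for stochastic hybrid systems with Markovian switching are usually designed for controllers that know the current mode. We determine what can be guaranteed, as the noise intensity $\varepsilon$ tends to zero, when the mode is reported after a delay $\tau$ or not at all. We treat jump diffusions with bounded Lipschitz coefficients, compact input sets and a strongly connected switching graph. The mode affects the jump rates and the drift along the Brownian directions, but not the diffusion coefficient. For bounded safe sets, finite horizons and all but countably many tolerances in the specification, the least failure probability over all causal controllers is $\exp(-(J_c+o(1))/\varepsilon)$. Here $c=\lim\tau/(\varepsilon\log(1/\varepsilon))\in[0,\infty]$, and $J_c$ is the supremum of the level gaps of barrier functions satisfying an explicit inequality. These functions have no belief variable. In particular, a delay of order $o(\varepsilon\log(1/\varepsilon))$ leaves the exponent unchanged, while any fixed positive delay gives the same exponent as having no detector. The result extends to specifications given by finite automata, and the inequality splits exactly over the subsystems of a network. For oscillators with reversing actuators, we compute the exponent up to an error proportional to their drift and coupling.

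## 1. Introduction

**Motivations and State of the Art.** Barrier functions bound the probability of reaching an unsafe set through inequalities that are checked pointwise [PJP07]. They also yield controllers for specifications given by automata [JSZ21]. Nejati, Soudjani and Zamani [NSZ20] brought this method to networks driven by Brownian motions, Poisson processes and Markovian switching. Their controllers are indexed by the mode, so they need a device that reports every switch as it happens. They leave the case of a delay open [NSZ20, Remark 2.4], and the same device is assumed in [LF22].

A mode often represents a fault, and faults are reported late. In the meantime, the controller may trust the old report, hedge between modes, or spend its input on identifying the mode. The problem is therefore partially observed, and the input determines what is learned. Sufficient conditions are available for stability under delayed switching [RX16] and for safety in belief space [ASBA19]. Recent converse theorems for stochastic barrier functions [Xue24, XO26] concern the verification of a given system. These results do not say how safe a system can be made with a given delay, or how fast a detector has to be.

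**Contributions.** We answer both questions at the level of the small-noise exponent of the failure probability. The standing restrictions, listed in Section 2, include bounded Lipschitz data, a mode-independent diffusion coefficient, strongly connected switching, a bounded safe set and a finite horizon.

First, we introduce a barrier inequality in which the delay appears through one number $c$, its size in units of $\varepsilon\log(1/\varepsilon)$. The inequality is sufficient, and it is necessary up to an arbitrarily small change of the unsafe set (Theorem 3.4). Necessity holds against all history-dependent, randomized and centralized controllers. Second, we show that the inequality decomposes without loss over a network, so the exponentially many joint modes need not be enumerated (Theorem 4.1). Third, we prove the same characterization for deterministic finite automata (DFA) read with a spatial tolerance (Theorem 5.3). Fourth, we give explicit policies that approach the optimal exponent (Section 6). All results concern the exponent, and we do not optimize subexponential factors. The proofs are collected in the Appendix.

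**Related Work.** With full observation, optimal small-noise exit probabilities are governed by differential games [FT81, DK89]. With partial observation, the small-noise limit of risk-sensitive control is a game on an information state [JBE94]. Here the information state is eliminated from the barrier condition, and the delay enters through a finite-dimensional eigenvalue problem.

A negative quadratic term that rewards learning appears in Rantzer's sufficient conditions for minimax adaptive control of finitely many linear systems [Ran21]. An exact solution for a fully actuated linear class is given in [Ran25]. These works treat constant unknown parameters and deterministic disturbances in discrete time.

Our way of balancing cost against information is inspired by approachability [Bla56] and by exponential-weights methods for adversarial decision making [LG21, FRSS22]. The scale $\varepsilon\log(1/\varepsilon)$ is known from the filtering of Markov chains [KZ96]. The converse uses relaxed limits [BS91], perturbed test functions [Eva89] and inf-convolution [CIL92]. To our knowledge, the formula for the delay and the matching bounds on the failure probability are new.

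## 2. Continuous-Time Stochastic Hybrid Systems with Delayed Mode Detection

### 2.1. Notation

We write $|x|$ for the Euclidean norm and $\nabla$ for the gradient in the state variable. For a set $X$, we put $X^r=\{x:\operatorname{dist}(x,X)\le r\}$. The set of modes is $P=\{1,\dots,m\}$. The letter $\pi$ denotes a probability vector on $P$, and $e_p$ is the one concentrated at $p$. We use the conventions $0^0=1$, $1/\infty=0$ and $1/0=\infty$.

### 2.2. Continuous-Time Stochastic Hybrid Systems

**Definition 2.1.** A continuous-time stochastic hybrid system (ct-SHS) with noise intensity $\varepsilon>0$ has a state $\xi(t)\in\mathbb R^n$, an input $\nu(t)\in U$ and a mode $\mathbf p(t)\in P$, and satisfies

$$
\begin{aligned}
d\xi&=f(\xi,\nu)\,dt+\sigma(\xi)\,dy+\varepsilon\sum_j\rho_j(\xi(t^-))\,d\mathsf N_j,\\
dy&=h_{\mathbf p(t)}(\xi,\nu)\,dt+\sqrt\varepsilon\,dW .
\end{aligned}\tag{2.1}
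$$

Here $W$ is a standard vector Brownian motion. The finitely many counting processes $\mathsf N_j$ have intensities $\alpha_{j\mathbf p(t)}/\varepsilon$, with constants $\alpha_{jp}\ge0$. The mode jumps from $p$ to $p'$ at rate $\tilde\lambda_{pp'}(\xi(t))$.

We fix an initial set $X_0$, an unsafe set $X_u$ and a horizon $0<T<\infty$.

**Assumption 1.**

1. $U$ is a compact metric space, possibly finite. The maps $f,h_p,\sigma,\rho_j$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.
2. There are a strongly connected directed graph on $P$ and a constant $\Lambda\ge1$ such that the Borel functions $\tilde\lambda_{pp'}$, $p\ne p'$, take values in $[1/\Lambda,\Lambda]$ on its edges and vanish otherwise.
3. $X_u$ is closed with bounded complement, $X_0$ is nonempty and compact, and $r_0:=\operatorname{dist}(X_0,X_u)>0$.

We denote by $D(o,p)$ the least number of switches leading from mode $o$ to mode $p$, and we put $\bar D=\max_{o,p}D(o,p)$.

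**Remark 2.2.** If $\sigma$ has a bounded inverse, general mode-dependent drifts $f_p$ are covered by taking $f=0$ and $h_p=\sigma^{-1}f_p$. Mode-dependent reset terms are covered by counters whose rates vanish in some modes. Zero columns of $\sigma$ represent additional noisy sensors of the mode. Unlike [NSZ20], we take $\sigma$ common to all modes. Modes with different diffusion matrices would be distinguished immediately by the quadratic variation of the state.

### 2.3. Policies and Failure Probabilities

For a delay $\tau\in[0,\infty]$, the detector reports $\mathbf o(t)=\mathbf p(\max\{t-\tau,0\})$. Thus $\tau=\infty$ means that no switch is ever reported.

**Definition 2.3.** A *policy* is a $U$-valued process that is predictable with respect to the filtration generated by $y$, $\mathsf N$, $\mathbf o$ and an independent random seed.

A policy knows the state, since $y$, $\mathsf N$ and the past inputs determine it.

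We define the closed loop by the usual change of measure. Under a complete reference measure $\mathbb P_0$, the following are independent: the seed, the standard Brownian motion $y/\sqrt\varepsilon$, Poisson processes $\mathsf N_j$ of rate $1/\varepsilon$, and a Markov chain $\mathbf p$ with unit rates on the edges. For any policy, the first line of (2.1) has a unique strong solution. Put

$$
L_{s,t}(\mathbf p)=\exp\Big\{\frac1\varepsilon\int_s^t h_{\mathbf p}\cdot dy+\frac1\varepsilon\int_s^t\Big(\sum_j(1-\alpha_{j\mathbf p})-\tfrac12|h_{\mathbf p}|^2\Big)dt'\Big\}\prod\alpha_{j\mathbf p(t'^-)},\tag{2.2}
$$

where the product runs over all jumps $(j,t')$ of the counters in $(s,t]$. Put also

$$
\tilde L_t=\exp\Big\{\int_0^t\sum_{p':\,\mathbf p\to p'}\big(1-\tilde\lambda_{\mathbf pp'}(\xi)\big)\,dt'\Big\}\prod\tilde\lambda_{\mathbf p(t'^-)\mathbf p(t')}(\xi(t'^-)),
$$

where the product runs over the switches in $(0,t]$. The process $\tilde L_tL_{0,t}(\mathbf p)$ is a stochastic exponential with bounded integrands, hence a martingale. By Girsanov's theorem [JS03, Chapter III], Definition 2.1 holds under the measure $\mathbb P_\nu$ with this density process.

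From now on the delay $\tau=\tau_\varepsilon$ may depend on $\varepsilon$, and

$$
\frac{\tau_\varepsilon}{\varepsilon\log(1/\varepsilon)}\longrightarrow c\in[0,\infty]\qquad(\varepsilon\to0).\tag{2.3}
$$

> **Problem 2.4.** For a tolerance $r\in[0,r_0)$, let
> $$\mathcal P_\varepsilon(r)=\sup_{\xi(0)\in X_0,\ \mathbf p(0)\in P}\ \inf_\nu\ \mathbb P_\nu\{\xi(t)\in X_u^r\text{ for some }t\le T\}.$$
> Determine the lower and upper limits $\underline I(r)$ and $\overline I(r)$ of $-\varepsilon\log\mathcal P_\varepsilon(r)$ as $\varepsilon\to0$, and find policies that approach them.

## 3. Control Barrier Functions under Delay

We first define the expression that takes the place of the infinitesimal generator. For a probability vector $\pi$, put

$$
\bar h=\sum_p\pi_ph_p,\qquad \operatorname{Var}_\pi h=\sum_p\pi_p|h_p-\bar h|^2,\qquad \bar\alpha_j=\sum_p\pi_p\alpha_{jp},\qquad\hat\alpha_j=\prod_p\alpha_{jp}^{\pi_p}.
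$$

**Definition 3.1.** For $x,\zeta\in\mathbb R^n$ and $u\in U$, let

$$
G(x,\zeta,\pi,u)=\zeta\cdot(f+\sigma\bar h)+\tfrac12|\sigma^{\top}\zeta|^2-\tfrac12\operatorname{Var}_\pi h+\sum_j\big(\hat\alpha_je^{\zeta\cdot\rho_j}-\bar\alpha_j\big),\tag{3.1}
$$

and let $g(x,\zeta,\pi)=\min_uG(x,\zeta,\pi,u)$. For $c\in(0,\infty]$, define

$$
H_c(x,\zeta)=\min_{b\in\mathbb R^m}\ \max_{o\in P,\ \pi}\Big\{g(x,\zeta,\pi)+\sum_p\pi_p\kappa_{op}\Big\},\qquad \kappa_{op}=b_p-b_o-\frac{D(o,p)}c.\tag{3.2}
$$

For $c=0$, define $H_0(x,\zeta)=\max_pg(x,\zeta,e_p)$.

In (3.2), $o$ is the reported mode and $\pi$ describes the uncertainty about the current one. The variance, and the gap between $\bar\alpha_j$ and $\hat\alpha_j$, measure how unlikely it is that the noise keeps these modes indistinguishable. A switch in a prescribed interval of length $\varepsilon$ has probability of order $\varepsilon$ and remains unreported for a time $\tau$. Spreading its cost over that time gives the term $D/c$. The vector $b$ accounts for the fact that the current mode becomes a later report.

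**Lemma 3.2.** *Under Assumption 1, the following hold.*

*(a) For $c>0$ and each $(x,\zeta)$, there is $b$ with $\|b\|_\infty\le\bar D/c$ for which the maximum over $\pi$ in (3.2) has the same value for all $o$. For every $b$ with the latter property, this common value is $H_c(x,\zeta)$.*

*(b) $H_c$ is continuous in $(x,\zeta)$ and nondecreasing in $c$. Moreover, $H_c(x,0)=0$, $H_\infty=\max_\pi g$, and $|H_c-H_{c'}|\le\bar D\,|1/c-1/c'|$ for $c,c'>0$. On any compact set of pairs $(x,\zeta)$, one has $H_c=H_0$ for all small $c>0$.*

*(c) For $\mu\in(0,1)$ and $A>0$, there is $C>0$ such that, whenever $|x-x'|\,|\zeta|\le A$,*

$$
H_c(x,\mu\zeta)\le\mu H_c(x',\zeta)+C|x-x'|(1+|\zeta|).
$$

*In particular, $H_c(x,\mu\zeta)\le\mu H_c(x,\zeta)$.*

**Definition 3.3.** Let $\mathcal B(t,x)$ be the minimum of finitely many $C^2$ functions, called its *pieces*. We call $\mathcal B$ a *control barrier function* ($c$-CBF) with tolerance $r$ and levels $\gamma,\lambda\in\mathbb R$ if

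$$
\mathcal B(0,x)\le\gamma\quad\text{for }x\in X_0,\tag{3.3}
$$

$$
\mathcal B(t,x)\ge\lambda\quad\text{for }t\in[0,T],\ x\in X_u^r,\tag{3.4}
$$

and for every $t\in[0,T]$ and $x\notin X_u^r$, some piece $\phi$ satisfies

$$
\phi(t,x)=\mathcal B(t,x),\qquad\partial_t\phi(t,x)+H_c(x,\nabla\phi(t,x))\le0.\tag{3.5}
$$

We denote by $J_c(r)\in[0,\infty]$ the supremum of $\lambda-\gamma$ over all such functions.

The next theorem is the main result.

**Theorem 3.4.** *Suppose that Assumption 1 and (2.3) hold. Then, for $0\le r<r_1<r_0$,*

$$
\overline I(r_1)\le J_c(r)\le\underline I(r).\tag{3.6}
$$

*Consequently, $J_c$ is nonincreasing, and*

$$
\lim_{\varepsilon\to0}-\varepsilon\log\mathcal P_\varepsilon(r)=J_c(r)
$$

*at every continuity point $r\in(0,r_0)$ of $J_c$, hence for all but countably many $r$. The theorem remains true if the pieces are required to be polynomials in $(t,x)$ of degree at most two in $x$.*

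The exponent depends on the delay only through $c$, which gives the following.

**Corollary 3.5.** *Under Assumption 1, the following hold for all but countably many $r\in(0,r_0)$. A delay $o(\varepsilon\log(1/\varepsilon))$ gives the same optimal exponent as instantaneous detection. A delay with $\tau_\varepsilon/(\varepsilon\log(1/\varepsilon))\to\infty$, in particular any fixed positive delay, gives the same optimal exponent as having no detector.*

**Remark 3.6.** For $c=0$, condition (3.5) asks for a suitable input for every mode, as in [NSZ20]. For $c=\infty$, it asks for a suitable input for every *distribution* over the modes, with a credit for the information that this input produces. No single input is required to work for all modes.

## 4. Compositional Construction of CBF

Consider $N$ subsystems of the form (2.1), each with its own input set, noises and mode. The maps $f_i$ and $h_{ip}$ may also depend, in a Lipschitz manner, on an internal input $w_i$ that is a Lipschitz function of the other states. The driving noises are independent, one mode switches at a time, and all detectors have the same delay.

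The interconnection is a ct-SHS with $\prod_im_i$ modes, and we suppose that it satisfies Assumption 1. Let $H_{i,c}(x_i,w_i,\zeta_i)$ be given by Definition 3.1 for subsystem $i$ alone.

**Theorem 4.1.** *For every $c\in[0,\infty]$,*

$$
H_c(x,\zeta)=\sum_{i=1}^NH_{i,c}(x_i,w_i,\zeta_i).\tag{4.1}
$$

*Moreover, let $\mathcal B_i(x_i)\ge0$ be $C^2$ functions, and write $\mathcal H_i=H_{i,c}(x_i,w_i,\nabla\mathcal B_i(x_i))$.*

*(i) Suppose that $\mathcal H_i\le-\hat\lambda_i\mathcal B_i+\sum_{j\ne i}\hat\delta_{ij}\mathcal B_j+\psi_i$ outside $X_u^r$. If $\mu\in(0,1]^N$ satisfies the small-gain condition $\sum_{i\ne j}\mu_i\hat\delta_{ij}\le\mu_j\hat\lambda_j$ for all $j$, then $\sum_i\mu_i(\mathcal B_i-\psi_it)$ satisfies (3.5).*

*(ii) Suppose that $\mathcal H_i\le\psi$ outside $X_u^r$ for all $i$, where $\psi\ge0$. If $\max_i\mathcal B_i\le\gamma$ on $X_0$ and $\max_i\mathcal B_i\ge\lambda$ on $X_u^r$, then $J_c(r)\ge\lambda-\gamma-\psi T$.*

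**Remark 4.2.** Identity (4.1) is exact, while (i) and (ii) are sufficient conditions. Part (i) carries the construction of [NSZ20] over to delayed detection. Part (ii) covers the event that at least one subsystem becomes unsafe. Its bound does not involve $N$, although $N$ is held fixed as $\varepsilon\to0$.

## 5. Logic Specifications Expressed as DFA

Let $\mathsf L:\mathbb R^n\to\mathcal{AP}$ be a labeling function with a finite alphabet. Let $\mathcal A$ be a DFA that accepts the *violating* words. It has locations $Q$, initial location $q_0$, accepting set $F$ and transition function $\mathsf t$, extended to words. The labels near $x$ form the set

$$
A_r(x)=\{a:\operatorname{dist}(x,\mathsf L^{-1}(a))\le r\}.
$$

**Definition 5.1.** A word $a_0\cdots a_l$ is an *$r$-trace* of a path $\xi$ on $[t,T]$ if there are times $t=s_0\le\dots\le s_{l+1}=T$ such that $a_i\in A_r(\xi(s))$ for all $s\in[s_i,s_{i+1}]$. A path on $[0,T]$ *violates the specification with tolerance $r$* if it meets $X_u^r$ or has an $r$-trace accepted by $\mathcal A$.

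Define $\underline I^{\mathcal A}(r)$ and $\overline I^{\mathcal A}(r)$ as in Problem 2.4, using this event.

A path can have several $r$-traces, so the controller keeps a *configuration* $S\subseteq Q\times\mathcal{AP}$ of possible locations and current letters. The initial configuration is $S_{\rm in}=\{(\mathsf t(q_0,a),a):a\in\mathcal{AP}\}$. It is updated by

$$
\operatorname{Post}_r(S,x)=\big\{(\mathsf t(q,a_1\cdots a_l),a_l):\ (q,a_0)\in S,\ l\ge0,\ a_0,\dots,a_l\in A_r(x)\big\}.
$$

A configuration is *accepting* if it contains a pair whose location is in $F$.

**Definition 5.2.** A *$c$-CBF for $\mathcal A$* with tolerance $r$ is a family $(\mathcal B_S)$ of minima of finitely many $C^2$ functions with the following properties. The function $\mathcal B_{S_{\rm in}}$ satisfies (3.3), and every $\mathcal B_S$ satisfies (3.4). For all $S$, $t\in[0,T]$ and $x\notin X_u^r$, with $S'=\operatorname{Post}_r(S,x)$, the function $\mathcal B_{S'}$ satisfies (3.5) at $(t,x)$, and

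$$
\mathcal B_{S'}(t,x)\le\mathcal B_S(t,x),\tag{5.1}
$$

$$
\mathcal B_{S'}(T,x)\ge\lambda\quad\text{if }S'\text{ is accepting}.\tag{5.2}
$$

Let $J_c^{\mathcal A}(r)$ be the supremum of $\lambda-\gamma$ over these families.

**Theorem 5.3.** *Suppose that Assumption 1 and (2.3) hold. Then, for $0\le r_2<r<r_1<r_0$,*

$$
\overline I^{\mathcal A}(r_1)\le J_c^{\mathcal A}(r)\le\underline I^{\mathcal A}(r_2).
$$

*Consequently, $\underline I^{\mathcal A}(r)=\overline I^{\mathcal A}(r)=J_c^{\mathcal A}(r)$ for all but countably many $r\in(0,r_0)$.*

## 6. Control Policy

For $\eta\in(0,1)$, let $G^\eta$ be obtained from (3.1) by the replacements

$$
\tfrac12\operatorname{Var}_\pi h\ \mapsto\ \tfrac{1-\eta}2\operatorname{Var}_\pi h,\qquad\hat\alpha_j\ \mapsto\ \Big(\sum_p\pi_p\alpha_{jp}^\eta\Big)^{1/\eta},
$$

and put $g^\eta=\min_uG^\eta$. These functions are continuous, and they decrease to $G$ and $g$ as $\eta\downarrow0$.

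Fix a $c$-CBF and an accuracy $\delta>0$. The policy has parameters $c',\eta,R,\Delta$, which are chosen in the Appendix and do not depend on $\varepsilon$. For a safety specification, the configuration is simply omitted.

1. **At each sampling time $t_k=k\Delta$,** put $x=\xi(t_k)$ and $S_k=\operatorname{Post}_r(S_{k-1},x)$, where $S_{-1}=S_{\rm in}$. Select a piece $\phi$ of $\mathcal B_{S_k}$ satisfying (3.5) at $(t_k,x)$, and put $\zeta=\nabla\phi(t_k,x)$. Select a minimizer $b$ in (3.2) for $H_{c'}(x,\zeta)$ with $\|b\|_\infty\le\bar D/c'$. Hold $x$, $\zeta$ and the corresponding $\kappa$ until $t_{k+1}$.

2. **Divide the sampling interval into equal windows** of length between $R\varepsilon$ and $2R\varepsilon$. At the start $s$ of a window, read $o=\mathbf o(s)$. Within the window, compute
$$
\omega_p(t)=L_{s,t}(p)\,e^{(t-s)\kappa_{op}/\varepsilon},\qquad\pi_p(t)=\frac{\omega_p(t)^\eta}{\sum_{p'}\omega_{p'}(t)^\eta}.\tag{6.1}
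$$
Here $L_{s,t}(p)$ is the likelihood (2.2) of the constant mode $p$. If all weights vanish, let $\pi$ be uniform.

3. **Apply a minimizer** $u$ of $G^\eta(x,\zeta,\pi(t),\cdot)$. Hold it until the window ends or $G^\eta(x,\zeta,\pi(t),u)-g^\eta(x,\zeta,\pi(t))\ge\delta$, and then minimize again.

After a sample in $X_u^r$, the input is arbitrary.

All selections can be made Borel, since they range over finite sets or minimize continuous functions over compact sets. Between two updates within a window, $\pi$ moves by at least a fixed amount. Under any predictable input, $\pi$ is right-continuous with left limits, so the updates cannot accumulate. Thus the procedure defines a policy.

**Remark 6.1.** The policy uses the switching graph but not the switching rates. For $c'=\infty$ we have $\kappa=0$, and it ignores the detector. In a network, $b$ can be taken as a sum of local vectors. Then (6.1) factorizes and the minimization splits over the subsystems, so only $\sum_im_i$ weights are needed.

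## 7. Case Study

We consider a fully interconnected Kuramoto network, as in [NSZ20], but with actuators that reverse their sign at random:

$$
d\xi_i=\Big(\Omega_i+\frac KN\sum_{j=1}^N\sin(\xi_j-\xi_i)+\mathbf p_i(t)\,\nu_i\Big)dt+\sqrt\varepsilon\,dW_i,\qquad|\nu_i|\le1.
$$

Each $\mathbf p_i\in\{-1,1\}$ switches at positive constant rates. The phases start at zero, and the network fails if some $|\xi_i|$ reaches a level $L$ by time $T$. Put $a=\max_i|\Omega_i|+|K|$ and

$$
Z_c(a)=\min\Big\{2(1-a),\ \sqrt{a^2+1+1/c}-a\Big\}.
$$

**Corollary 7.1.** *Suppose that $a<1$, $T>L$ and (2.3) holds. For every $N$, the lower and upper optimal exponents lie in $[LZ_c(a),LZ_c(-a)]$. In particular, they differ by at most $2aL$ from*

$$
L\min\big\{2,\sqrt{1+1/c}\big\}.\tag{7.1}
$$

For $a=0$, formula (7.1) is exact. A delay of up to $\frac13\varepsilon\log(1/\varepsilon)$ then leaves the exponent at $2L$, and the constant $\frac13$ is sharp. Beyond it, the exponent decreases to $L$. At this scale, a fixed delay replaces the failure probability by its square root.

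Inputs that only gather information can recover much of this loss. Keep $a=0$, and add a test input that exerts no force and gives a separate sensor the drift $4\mathbf p_i$. This input leaves $H_0$ unchanged, so it does not help when the mode is known.

Now let $c=\infty$ and $s=\pi_{+}-\pi_{-}$. If $|s|\ge|\zeta|/2$, an ordinary input gives $G\le\frac12\zeta^2-|\zeta s|\le0$. Otherwise the test input gives $G=\frac12\zeta^2-8(1-s^2)$, which is nonpositive when $|\zeta|\le4/\sqrt5$. Apply Theorem 4.1(ii) to $\mathcal B_i=\frac4{\sqrt5}\sqrt{x_i^2+\delta^2}$ and let $\delta\to0$. The exponent without a detector rises from $L$ to at least $4L/\sqrt5>1.78L$.

## 8. Conclusion

For the systems of Section 2, and up to an arbitrarily small tolerance, barrier functions without a belief variable determine the optimal small-noise exponent under delayed mode detection. The transition from instantaneous detection to no detection takes place at delays of order $\varepsilon\log(1/\varepsilon)$ and is described by (3.2). The characterization holds for automata specifications and decomposes over networks. Sharp bounds at a fixed noise level, and noisy observation of the continuous state, remain open.

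## 9. Appendix

**Proof (Lemma 3.2).** The function $g$ is upper semicontinuous in $\pi$, being a decreasing limit of the continuous functions $g^\eta$. Hence all maxima over $\pi$ are attained.

(a) Define

$$
(\mathcal Tb)_o=\max_\pi\Big\{g(x,\zeta,\pi)+\sum_p\pi_p\big(b_p-D(o,p)/c\big)\Big\}.
$$

The map $\mathcal T$ is monotone and commutes with adding constants, so it is continuous. Any two entries of $\mathcal Tb$ differ by at most $\bar D/c$. By Brouwer's theorem, $b\mapsto\mathcal Tb-(\mathcal Tb)_1\mathbf 1$ has a fixed point in the cube $\|b\|_\infty\le\bar D/c$. This gives $\mathcal Tb=b+H\mathbf 1$ for some number $H$.

Take any pair $(b,H)$ satisfying this equation and any other vector $b'$. If $o$ minimizes $b'_o-b_o$, then

$$
(\mathcal Tb')_o\ge(\mathcal Tb)_o+b'_o-b_o=H+b'_o.
$$

Thus $b$ attains the minimum in (3.2), and $H=H_c$.

(b) The function $G$ is continuous in $(x,\zeta)$, uniformly in $(\pi,u)$. This gives the continuity of $H_c$. Monotonicity for $c>0$ and the Lipschitz bound in $1/c$ follow directly from (3.2). Taking $\pi=e_o$ gives $H_c\ge H_0$, and (a) with $b=0$ gives $H_\infty=\max_\pi g$.

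Since $\hat\alpha_j\le\bar\alpha_j$, we have $G(x,\zeta,\pi,u)\le\sum_p\pi_pG(x,\zeta,e_p,u)$. At $\zeta=0$ this gives $H_\infty\le0=H_0$. On a compact set, using the input that is optimal for $e_o$, it gives

$$
g(x,\zeta,\pi)\le g(x,\zeta,e_o)+C(1-\pi_o).
$$

As $\sum_p\pi_pD(o,p)\ge1-\pi_o$, the choice $b=0$ yields $H_c\le H_0$ for $c\le1/C$.

(c) By convexity,

$$
\tfrac12|\mu\sigma(x)^{\top}\zeta|^2\le\tfrac\mu2|\sigma(x')^{\top}\zeta|^2+\tfrac{\mu^2}{2(1-\mu)}|(\sigma(x)-\sigma(x'))^{\top}\zeta|^2,
$$

$$
e^{\mu\zeta\cdot\rho_j(x)}\le\mu e^{\zeta\cdot\rho_j(x')}+(1-\mu)e^{\frac\mu{1-\mu}\zeta\cdot(\rho_j(x)-\rho_j(x'))}.
$$

Combine these with $\hat\alpha_j\le\bar\alpha_j$, $\operatorname{Var}_\pi h\ge0$ and the Lipschitz bounds. For $|x-x'||\zeta|\le A$, we obtain

$$
G(x,\mu\zeta,\pi,u)\le\mu G(x',\zeta,\pi,u)+C|x-x'|(1+|\zeta|).
$$

This settles $c=0$. For $c>0$, let $b$ be optimal at $(x',\zeta)$, use $\mu b$ at $(x,\mu\zeta)$, and note that $-D/c\le-\mu D/c$. ∎

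The next two lemmas are used in both directions of the main theorems.

**Lemma 9.1.** *Let $\phi$ be $C^2$ with bounded first and second derivatives. Under $\mathbb P_0$, let $(Z,\Gamma)$ be one of the following pairs of processes on $t\ge s$, where $\nabla\phi$ is evaluated at $(t,\xi(t))$.*

*(i) $Z_t=\prod_pL_{s,t}(\mathbf p^p)^{\pi_p}$, for a fixed $\pi$ and deterministic switching signals $\mathbf p^1,\dots,\mathbf p^m$, and $\Gamma=G(\xi,\nabla\phi,\sum_p\pi_pe_{\mathbf p^p(t)},\nu)$.*

*(ii) $Z_t=(\sum_p\omega_p(t)^\eta)^{1/\eta}$, with $\omega$ and $\pi(t)$ as in (6.1), and $\Gamma=G^\eta(\xi,\nabla\phi,\pi(t),\nu)+\sum_p\pi_p(t)\kappa_{op}$.*

*Then*

$$
Z_t\,e^{(\phi(t,\xi(t))-\phi(s,\xi(s)))/\varepsilon}=Z_sM_t\exp\Big\{\frac1\varepsilon\int_s^t\big(\partial_t\phi+\Gamma+O(\varepsilon)\big)dt'\Big\},
$$

*where $M$ is a nonnegative martingale with $M_s=1$. Under the measure with density $M$, the drift of $y$ and $\varepsilon$ times the intensities of the counters are bounded. All bounds are uniform in the policy and in $\varepsilon\le1$.*

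**Proof.** In both cases, Itô's formula gives

$$
dZ=Z_{t^-}\Big[\frac1\varepsilon\Big(a+\sum_j(1-\bar\alpha_j)\Big)dt+\frac1\varepsilon\bar h\cdot dy+\sum_j(\beta_j-1)\,d\mathsf N_j\Big],
$$

where averages are taken with the probability vector appearing in $\Gamma$, evaluated at $t^-$. In case (i), $a=-\frac12\operatorname{Var}h$ and $\beta_j=\hat\alpha_j$. In case (ii),

$$
a=-\tfrac{1-\eta}2\operatorname{Var}h+\sum_p\pi_p\kappa_{op},\qquad\beta_j=\Big(\sum_p\pi_p\alpha_{jp}^\eta\Big)^{1/\eta}.
$$

To see the variance term in (ii), note that taking the powers $\omega_p^\eta$ contributes $-\frac{1-\eta}2\sum_p\pi_p|h_p|^2$ to $a$, and taking the power $1/\eta$ of their sum contributes $\frac{1-\eta}2|\bar h|^2$.

Next,

$$
\frac{d\,e^{\phi/\varepsilon}}{(e^{\phi/\varepsilon})_{t^-}}=\frac1\varepsilon\Big(\partial_t\phi+\nabla\phi\cdot f+\tfrac12|\sigma^{\top}\nabla\phi|^2+O(\varepsilon)\Big)dt+\frac1\varepsilon\sigma^{\top}\nabla\phi\cdot dy+\sum_j(E_j-1)\,d\mathsf N_j,
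$$

where $E_j=e^{\nabla\phi\cdot\rho_j+O(\varepsilon)}$. In the product rule, the continuous covariation contributes $\nabla\phi\cdot\sigma\bar h/\varepsilon$ to the relative drift, and the jump factors are $\beta_jE_j$. Compensating the jumps gives the claimed formula, with

$$
dM=M_{t^-}\Big[\frac1\varepsilon(\bar h+\sigma^{\top}\nabla\phi)\cdot dy+\sum_j(\beta_jE_j-1)\Big(d\mathsf N_j-\frac{dt}\varepsilon\Big)\Big].
$$

The integrands are bounded, so $M$ is a martingale. Under the new measure, $y$ has drift $\bar h+\sigma^{\top}\nabla\phi$ and $\mathsf N_j$ has intensity $\beta_jE_j/\varepsilon$. ∎

**Lemma 9.2.** *Suppose that the drift of $y$ and $\varepsilon$ times the intensities of the counters are bounded by a given constant. For all $\chi,A>0$, there is $\Delta>0$ such that, for all $s$, $\varepsilon$ and policies,*

$$
\mathbb P\Big\{\sup_{s\le t\le s+\Delta}|\xi(t)-\xi(s)|>\chi\Big\}\le2n\,e^{-A/\varepsilon}.
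$$

**Proof.** Let $\zeta$ range over the $2n$ signed coordinate vectors of length $2A\sqrt n/\chi$. For a constant $C$ independent of $\varepsilon$, each process

$$
\exp\{(\zeta\cdot(\xi(t)-\xi(s))-C(t-s))/\varepsilon\}
$$

is a supermartingale starting at one. Take $\Delta=A/C$. On the event in question, one of these processes reaches $e^{A/\varepsilon}$. The maximal inequality finishes the proof. ∎

We prove Theorems 3.4 and 5.3 together. Say that a path on $[t,T]$ is *$r$-accepted from $S$* if it has an $r$-trace $a_0\cdots a_l$ such that $(q,a_0)\in S$ and $\mathsf t(q,a_1\cdots a_l)\in F$ for some $q$. The safety case is obtained by replacing $S_{\rm in}$ with $\emptyset$ and using only that configuration. In that case, the requirements involving $r_2$ are dropped.

**Proof (Theorems 3.4 and 5.3, sufficiency).** Fix a $c$-CBF with tolerance $r$ and $\lambda>\gamma$, and fix $\delta>0$. Call a path *bad* if it meets $X_u^r$ or is $r_2$-accepted from $S_{\rm in}$.

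*Step 1: Parameters.* Only states within distance one of the safe set will matter, so we may assume that all pieces have bounded derivatives. The pairs $(x,\zeta)$ selected by the policy lie in a compact set. By Lemma 3.2(b), choose $c'$ with $H_{c'}\le H_c+\delta$ on this set. We take $c<c'<\infty$ if $c$ is finite, and $c'=\infty$ otherwise. In the latter case $\kappa=0$, and $\tau/c'$ is to be read as zero below.

Maximization over a compact set commutes with decreasing limits of continuous functions. Hence $\max_{o,\pi}\{g^\eta+\sum_p\pi_p\kappa_{op}\}$ decreases to the same expression with $g$ as $\eta\downarrow0$. Both expressions are continuous in $(x,\zeta,b)$, so the convergence is uniform on compact sets by Dini's theorem. We can therefore fix $\eta$ such that every selection made at a sampling time satisfies

$$
\partial_t\phi(t_k,x)+g^\eta(x,\zeta,\pi)+\sum_p\pi_p\kappa_{op}\le2\delta\qquad\text{for all }o,\pi.\tag{9.1}
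$$

Take $R>0$ with $m^{1/\eta}\le e^{\delta R}$. Choose $0<\chi\le\min\{1,r-r_2\}$ so that moving $t$ and $x$ by at most $\chi$ changes each $\mathcal B_S$, and each $\partial_t\phi+G^\eta(x,\nabla\phi,\pi,u)$, by at most $\delta$.

Call a path *regular* if $|\xi(t)-\xi(t_k)|\le\chi$ on every $[t_k,t_{k+1}]$. By Lemma 9.2, choose $\Delta\le\chi$, with $T/\Delta$ an integer, so that irregular paths have probability $O(e^{-(\lambda-\gamma)/\varepsilon})$.

*Step 2: Bad regular paths have a large barrier value.* Put $\Xi_k=\mathcal B_{S_k}(t_k,\xi(t_k))$. Let $\Omega_k$ be the event that the path is regular up to $t_k$ and that $\xi(t_0),\dots,\xi(t_k)\notin X_u^r$. We claim that every bad regular path belongs to $\Omega_k\cap\{\Xi_k\ge\lambda-\delta\}$ for some $k$.

If the path meets $X_u^r$, take the first closed sampling interval in which it does so, and use (3.4) and the choice of $\chi$.

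Otherwise, consider an accepted $r_2$-trace and its sequence of pairs of location and letter. Every letter whose time interval meets $[t_k,t_{k+1}]$ belongs to $A_r(\xi(t_k))$. By induction on $k$, the configuration $S_k$ contains all the corresponding pairs. Hence $S_{T/\Delta}$ is accepting, and (5.2) proves the claim.

*Step 3: One window.* Under $\mathbb P_0$, the switching signal is independent of $(y,\mathsf N)$. Freeze it, and let $\mathbb E^{\mathbf p}$ denote expectation with density $L_{0,T}(\mathbf p)$. Let $\#\mathbf p$ be its number of switches in $[0,T]$.

Consider a window $[s,s+w]\subseteq[t_k,t_{k+1}]$, on the event $\Omega_k$. Let $\Theta$ be the conditional expectation under $\mathbb E^{\mathbf p}$, given the past at $s$, of

$$
e^{(\phi(s+w,\xi(s+w))-\phi(s,\xi(s)))/\varepsilon}\,\mathbf 1\{\text{the path is regular up to }s+w\}.
$$

Suppose first that $\mathbf p\equiv p$ and $\mathbf o\equiv o$ inside the window. With $Z$ as in Lemma 9.1(ii), we have

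$$
L_{s,s+w}(p)\le e^{-w\kappa_{op}/\varepsilon}Z_{s+w},\qquad Z_s=m^{1/\eta}\le e^{\delta w/\varepsilon}.
$$

On regular paths, the integrand in Lemma 9.1 is at most $5\delta$ for small $\varepsilon$. Indeed, (9.1) contributes $2\delta$, while the held input, the motion since $t_k$ and the $O(\varepsilon)$ term contribute at most $\delta$ each. Therefore

$$
\Theta\le\exp\{w(6\delta-\kappa_{op})/\varepsilon\}.
$$

There are at most $2\#\mathbf p$ other windows, which we call exceptional. For them, Lemma 9.1(i) with a single signal gives $\Theta\le e^{Cw/\varepsilon}\le e^{2CR}$. Since $\kappa$ is bounded, every window satisfies

$$
\Theta\le\exp\Big\{\frac1\varepsilon\int_s^{s+w}\Big(6\delta+b_{\mathbf o(t)}-b_{\mathbf p(t)}+\frac{D(\mathbf o(t),\mathbf p(t))}{c'}\Big)dt+C_1\mathbf 1\{\text{exceptional}\}\Big\},\tag{9.2}
$$

where $C_1$ does not depend on $\varepsilon$ or $\mathbf p$.

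*Step 4: One switching signal.* The vector $b$ is fixed during a sampling interval, and $\mathbf o$ is a shift of $\mathbf p$. Thus

$$
\Big|\int_{t_k}^{t_{k+1}}(b_{\mathbf o(t)}-b_{\mathbf p(t)})\,dt\Big|\le2\bar D\,\frac\tau{c'}.
$$

Also, $D(\mathbf o(t),\mathbf p(t))$ is at most the number of switches in $(t-\tau,t]$. Hence

$$
\int_0^T\frac{D(\mathbf o(t),\mathbf p(t))}{c'}\,dt\le\frac\tau{c'}\,\#\mathbf p .
$$

For the piece $\phi$ selected at $t_k$, we have $\Xi_k=\phi(t_k,\xi(t_k))$. On $\Omega_{k+1}$, condition (5.1) gives $\Xi_{k+1}\le\phi(t_{k+1},\xi(t_{k+1}))$. Iterate (9.2), first within each sampling interval and then over the intervals. Since $\tau/c'\to0$, we obtain

$$
\mathbb E^{\mathbf p}\big[e^{\Xi_k/\varepsilon};\Omega_k\big]\le e^{(\gamma+6\delta T+o(1))/\varepsilon}A_\varepsilon^{\#\mathbf p},\qquad A_\varepsilon=e^{2C_1+\tau/(c'\varepsilon)},\tag{9.3}
$$

uniformly in $\mathbf p$ and in the initial state.

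*Step 5: Averaging over switching signals.* We have $\tilde L_T\le e^{mT}\Lambda^{\#\mathbf p}$. Under $\mathbb P_0$, the number $\#\mathbf p$ is dominated by a Poisson variable of mean $mT$, so

$$
\mathbb E_0\big[(\Lambda A_\varepsilon)^{\#\mathbf p}\big]\le e^{mT\Lambda A_\varepsilon}.
$$

If $c'=\infty$, then $A_\varepsilon$ is constant. Otherwise $A_\varepsilon=\varepsilon^{-c/c'+o(1)}$, with $c/c'<1$. In both cases $A_\varepsilon=o(1/\varepsilon)$.

Step 2, Markov's inequality and (9.3), together with the bound on irregular paths, now give

$$
\mathbb P_\nu\{\text{bad}\}\le\exp\big\{-\big(\lambda-\gamma-(6T+1)\delta-o(1)\big)/\varepsilon\big\},
$$

uniformly in the initial condition. Letting $\delta\to0$ proves the right-hand inequalities of both theorems. ∎

For the converse, we also start the system from an arbitrary point $z=(t,x)$ and mode $o$. The policy may then depend on $(z,o)$, and the report at time $s$ is $\mathbf p(\max\{s-\tau,t\})$. The next lemma shows that no policy can compensate for a violation of the barrier inequality.

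**Lemma 9.3.** *Let $\phi$ be $C^2$ near $z_0=(t_0,x_0)$, with $\partial_t\phi(z_0)+H_c(x_0,\nabla\phi(z_0))>0$. There are $\delta>0$, $b\in\mathbb R^m$ and times $\ell=\ell_\varepsilon\to0$ with $\ell/\varepsilon\to\infty$ such that the following holds.*

*Let $B$ be a sufficiently small closed ball centered at $z_0$. For all small $\varepsilon$, every starting point $z=(t,x)$ in the concentric ball of half the radius, every initial mode $o$ and every policy,*

$$
\mathbb E_\nu\Big[e^{(\phi(t+\ell,\xi(t+\ell))+\ell b_{\mathbf p(t+\ell)})/\varepsilon};\ \Omega_B\Big]\ge e^{(\phi(z)+\ell b_o+\delta\ell)/\varepsilon}.\tag{9.4}
$$

*Here $\Omega_B$ is the event that $(s,\xi(s))\in B$ for all $s\in[t,t+\ell]$.*

**Proof.** Extend $\phi$ from a neighborhood of $z_0$ so that it has bounded derivatives.

Suppose first that $c>0$. By Lemma 3.2(b), there is a finite $c'\in(0,c)$ with $3\delta:=\partial_t\phi(z_0)+H_{c'}(x_0,\nabla\phi(z_0))>0$. By Lemma 3.2(a), there is $b$ such that, for each $o$, some $\pi$ satisfies

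$$
\partial_t\phi(z_0)+g(x_0,\nabla\phi(z_0),\pi)+\sum_p\pi_p\kappa_{op}=3\delta,\tag{9.5}
$$

where $\kappa$ is formed with $c'$.

Put $\ell=c'\varepsilon\log(1/\varepsilon)$. For small $\varepsilon$ we have $\varepsilon<\ell\le\tau$, so no switch is reported during $[t,t+\ell]$. Under $\mathbb P_0$, the processes $(\xi,\nu,y,\mathsf N)$ on this interval are therefore independent of $\mathbf p$.

Let $E_p$ be the event that the mode follows a fixed shortest path from $o$ to $p$ during $[t,t+\varepsilon]$, and then stays at $p$ until $t+\ell$. These events are disjoint. For a constant $C_2>0$, we have

$$
\mathbb P_0(E_p)\ge C_2\,\varepsilon^{D(o,p)}=C_2\,e^{-\ell D(o,p)/(c'\varepsilon)},
$$

and the switching density $\tilde L$ over this interval is at least $C_2$ on $E_p$.

Write $Y=e^{(\phi(t+\ell,\xi(t+\ell))-\phi(z))/\varepsilon}\mathbf 1_{\Omega_B}$. Draw signals $\mathbf p^p$ from the laws $\mathbb P_0(\cdot\mid E_p)$, independently of everything else. After division by $e^{(\phi(z)+\ell b_o)/\varepsilon}$, the left side of (9.4) is at least the average, over these signals, of the left side of

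$$
C_2^2\,\mathbb E_0\Big[Y\sum_pe^{\ell\kappa_{op}/\varepsilon}L_{t,t+\ell}(\mathbf p^p)\Big]\ge C_2^2\,e^{\frac\ell\varepsilon\sum_p\pi_p\kappa_{op}}\,\mathbb E_0\Big[Y\prod_pL_{t,t+\ell}(\mathbf p^p)^{\pi_p}\Big].\tag{9.6}
$$

Inequality (9.6) holds because a sum of nonnegative numbers dominates their weighted geometric mean.

Apply Lemma 9.1(i). After time $t+\varepsilon$, the probability vector in $\Gamma$ equals $\pi$. If $B$ is small, then on $\Omega_B$ and after that time,

$$
\partial_t\phi+\Gamma\ge\partial_t\phi(z_0)+g(x_0,\nabla\phi(z_0),\pi)-\delta
$$

for every input. The initial interval of length $\varepsilon$ and the $O(\varepsilon)$ term change the exponent by $O(1)$. By Lemma 9.2, the event $\Omega_B$ has probability at least $1/2$ under the measure with density $M$, once $\varepsilon$ is small.

By (9.5), the right side of (9.6) is thus at least $e^{2\delta\ell/\varepsilon-O(1)}$. This exceeds $e^{\delta\ell/\varepsilon}$ for small $\varepsilon$, uniformly in the signals and the policy.

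Now suppose that $c=0$. Choose $p$ with $3\delta:=\partial_t\phi(z_0)+g(x_0,\nabla\phi(z_0),e_p)>0$. Take $b=0$ and $\ell=\sqrt\varepsilon$, and keep only the event $E_p$. Freeze the switching signal on this event, including in the policy, and apply Lemma 9.1(i) to that single signal. This does not require the input to be independent of the mode. The same estimate gives the lower bound $\varepsilon^{\bar D}e^{2\delta\ell/\varepsilon-O(1)}$, which again exceeds $e^{\delta\ell/\varepsilon}$. ∎

**Proof (Theorems 3.4 and 5.3, necessity).** Constant functions are CBF with $\lambda=\gamma$. It is therefore enough to fix a finite $J>0$ below the upper exponent at tolerance $r_1$, and to construct CBF with tolerance $r$ whose gaps approach $J$.

*Step 1: Limiting value functions.* Put $\chi=(r_1-r)/3$ and $r'=r+2\chi$. By Lemma 9.2, choose $\beta>0$ so that a displacement larger than $\chi$ within time $2\beta$ has probability at most $2ne^{-J/\varepsilon}$. Put $T'=T+\beta$.

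For $z=(t,x)$ with $t<T'$, where $t$ may be negative, let $\mathcal P^\varepsilon_S(z,o)$ be the infimum over policies of the probability that the path on $[t,T']$ meets $X_u^{r'}$ or is $r'$-accepted from $S$. Define

$$
v^\varepsilon_S(z,o)=\varepsilon\log\big(\mathcal P_S^\varepsilon(z,o)+e^{-J/\varepsilon}\big),\qquad v_S(z)=\liminf_{\varepsilon\to0,\ z'\to z}\ \min_ov_S^\varepsilon(z',o),
$$

where $z'=z$ is allowed in the lower limit. Each $v_S$ is lower semicontinuous, with values in $[-J,0]$.

Fix $0<\chi_0\le\min\{\beta,\chi\}/2$. Let $z=(t,x)$ with $t\in[0,T]$, let $z'=(t',x')$ satisfy $|z'-z|\le\chi_0$, and put $S'=\operatorname{Post}_r(S,x)$. We claim the following.

- **(V1)** $v_{S_{\rm in}}(0,x)=-J$ if $x\in X_0$.
- **(V2)** $v_S(z')=0$ if $x\in X_u^r$.
- **(V3)** $v_{S'}(z')\le v_S(z')$.
- **(V4)** $v_{S'}(z')=0$ if $t=T$ and $S'$ is accepting.
- **(V5)** If all letters of $S$ belong to $A_r(x)$, $\phi$ is $C^2$, and $v_S-\phi$ has a local minimum at $z'$, then $\partial_t\phi(z')+H_c(x',\nabla\phi(z'))\le0$.

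For (V1), consider a violation on $[0,T']$ with tolerance $r'$. Unless the state moves by more than $\chi$ after time $T$, truncating the times at $T$ gives a violation on $[0,T]$ with tolerance $r_1$. Hence $\mathcal P^\varepsilon_{S_{\rm in}}((0,x),o)=O(e^{-J/\varepsilon})$ along a sequence $\varepsilon\to0$.

For (V2), all starting states near $x'$ lie in $X_u^{r'}$.

For (V3), the letters in $A_r(x)$ belong to $A_{r'}(x'')$ for all $x''$ near $x'$. They can be placed at the beginning of a trace with zero duration. Thus acceptance from $S'$ implies acceptance from $S$.

For (V4), let $(q,a)\in S'$ with $q\in F$. From starting points near $z'$, the one-letter word $a$ is an $r'$-trace with probability tending to one.

*Step 2: Proof of (V5).* Suppose that the inequality fails. Subtracting $|\cdot-z'|^2$ from $\phi$, we may assume that the minimum is strict. Apply Lemma 9.3 at $z'$. Take its ball $B$ so small that the minimum is strict on $B$, all times in $B$ are below $T'$, and the letters of $S$ belong to $A_{r'}$ throughout $B$. Put

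$$
\iota_\varepsilon=\inf_{\tilde z\in B,\ o}\big\{v_S^\varepsilon(\tilde z,o)-\phi(\tilde z)-\ell b_o\big\},
$$

and choose $(z_\varepsilon,o_\varepsilon)$ within $\varepsilon$ of this infimum. Along a sequence of $\varepsilon$ that realizes $v_S(z')$, every limit point of $z_\varepsilon$ minimizes $v_S-\phi$ on $B$. Hence $z_\varepsilon=(t_\varepsilon,x_\varepsilon)\to z'$ along that sequence.

Take any policy from $(z_\varepsilon,o_\varepsilon)$, and condition on the entire past, including the modes, at time $t_\varepsilon+\ell$. Under $\mathbb P_0$ the driving processes restart there, and the density factorizes. With the past frozen, the remaining policy is admissible for the problem started at the current time, state and mode.

On $\Omega_B$, a violation from $S$ by the remaining path is also a violation from $S$ by the whole path. So the conditional violation probability, plus $e^{-J/\varepsilon}$, is at least

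$$
\exp\big\{\big(\iota_\varepsilon+\phi(t_\varepsilon+\ell,\xi(t_\varepsilon+\ell))+\ell b_{\mathbf p(t_\varepsilon+\ell)}\big)/\varepsilon\big\}\,\mathbf 1_{\Omega_B}.
$$

Take expectations, use (9.4), and take the infimum over policies. This gives

$$
v_S^\varepsilon(z_\varepsilon,o_\varepsilon)\ge\iota_\varepsilon+\phi(z_\varepsilon)+\ell b_{o_\varepsilon}+\delta\ell.
$$

Thus $\varepsilon\ge\delta\ell$, which contradicts $\ell/\varepsilon\to\infty$.

*Step 3: Regularization.* Fix $\mu\in(0,1)$ and a new $\delta>0$. Let $C$ be given by Lemma 3.2(c) with $A=2J$, and decrease $\chi_0$ so that $C\chi_0\le\delta$. Choose an integer $K\ge2C(T+1)/\mu$ and a number $\theta>0$ with $2\theta(J+1)\le\chi_0^2/4$. Define

$$
\Psi(z,z')=\frac{(t-t')^2+(T+1-t)^K|x-x'|^2}{2\theta}.
$$

For $t\in[0,T]$, the inequality $\Psi(z,z')\le J+1$ implies $|z-z'|\le\chi_0/2$.

Let $\mathcal Z$ be the closure of $[0,T]\times(\mathbb R^n\setminus X_u^r)$, and let $\mathcal Z'$ be its closed $\chi_0$-neighborhood. Both are compact. Suppose that $z\in\mathcal Z$, that the letters of $S$ belong to $A_r(x)$, and that $z'$ minimizes $v_S+\Psi(z,\cdot)$ over $\mathcal Z'$. Comparison with the point $z$ gives $\Psi(z,z')\le J$, so $z'$ is interior to $\mathcal Z'$.

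Put $\zeta=\nabla_x\Psi(z,z')$. Then $|x-x'||\zeta|\le2J$. Property (V5), with $\phi=-\Psi(z,\cdot)$, and the choice of $K$ give

$$
\frac{t-t'}\theta+H_c(x',\zeta)\le0,\qquad\partial_t\Psi(z,z')\le\frac{t-t'}\theta-\frac C\mu|x-x'||\zeta|.
$$

By Lemma 3.2(c),

$$
\mu\,\partial_t\Psi(z,z')+H_c\big(x,\mu\nabla_x\Psi(z,z')\big)\le C|x-x'|\le\delta.\tag{9.7}
$$

*Step 4: Finitely many pieces.* Partition $\mathcal Z'$ into finitely many nonempty cells $\mathcal C_i$ of diameter at most $d\le\chi_0/2$, and pick $z_i\in\mathcal C_i$. Put

$$
V_{S,i}(z)=\inf_{\mathcal C_i}v_S+\Psi(z,z_i),\qquad V_S=\min_iV_{S,i},\qquad\mathcal B_S=\mu V_S-2\delta t .
$$

We check that, for small $d$, this is a $c$-CBF with $\gamma=-\mu J+\delta$ and $\lambda=-2\delta T$.

Condition (3.3) follows from (V1), using the cell that contains $(0,x)$.

For (3.4) and (5.2), consider any index $i$. Either $\Psi(z,z_i)\ge J$, or the whole cell lies within $\chi_0$ of $z$ and (V2), respectively (V4), applies. In both cases the corresponding function $V_{S,i}$, respectively $V_{S',i}$, is nonnegative at $z$.

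For (5.1), let $i$ attain $V_S(z)$ at $z\in\mathcal Z$. For small $d$ we have $V_S\le1$ on $\mathcal Z$, so $\Psi(z,z_i)\le J+1$ and the cell lies within $\chi_0$ of $z$. Then (V3) gives

$$
V_{S'}(z)\le V_{S',i}(z)\le V_{S,i}(z)=V_S(z).
$$

Finally, suppose that (3.5) fails along a sequence $d\to0$. After passing to a subsequence, there are a fixed $S$, points $z_d\to z$ in $\mathcal Z$ with the letters of $S$ in $A_r(x_d)$, and indices $i_d$ attaining $V_S(z_d)$ with $z_{i_d}\to z'$, such that the left side of (9.7) at $(z_d,z_{i_d})$ exceeds $2\delta$. Lower semicontinuity gives

$$
v_S(z')+\Psi(z,z')\le\liminf_{d\to0} V_S(z_d)\le\min_{\mathcal Z'}\big(v_S+\Psi(z,\cdot)\big).
$$

Thus $z'$ is a minimizer, and the letters of $S$ belong to $A_r(x)$. Since $H_c$ is continuous, this contradicts (9.7).

The pieces are polynomials of degree at most two in $x$, and $\lambda-\gamma=\mu J-(2T+1)\delta$. Letting $\mu\to1$ and $\delta\to0$ proves the left-hand inequalities of both theorems.

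The two inequalities together show that $J_c$ and $J_c^{\mathcal A}$ are nonincreasing, and that the lower and upper exponents lie between their one-sided limits. A monotone function has at most countably many discontinuities, which completes the proof. ∎

**Proof (Theorem 4.1).** The components of $h$ and the jump rates of subsystem $i$ depend only on the mode $p_i$. Hence $G$ is a sum of local terms, each depending only on $u_i$ and on the $i$th marginal of $\pi$. The same is then true of $g$ and the marginals. This proves (4.1) for $c=0$.

For $c>0$, we have $D(o,p)=\sum_iD_i(o_i,p_i)$. Take the vectors $b^i$ of Lemma 3.2(a) for the subsystems, and put $b_p=\sum_ib^i_{p_i}$. The marginals of $\pi$ can be chosen freely. So, for every $o$, the maximum over $\pi$ in (3.2) equals $\sum_iH_{i,c}$. Lemma 3.2(a) gives (4.1).

For (i), identity (4.1) and Lemma 3.2(c) give

$$
H_c\Big(x,\nabla\sum_i\mu_i\mathcal B_i\Big)\le\sum_i\mu_i\mathcal H_i\le\sum_i\mu_i\psi_i.
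$$

For (ii), take $\mathcal B=\theta\log\sum_ie^{\mathcal B_i/\theta}-\psi t$ with $\theta>0$. Its gradient has blocks $\mu_i(x)\nabla\mathcal B_i$, where the weights are positive and sum to one. The same estimate gives (3.5). The levels are $\gamma+\theta\log N$ and $\lambda-\psi T$, and we let $\theta\to0$. ∎

**Proof (Corollary 7.1).** For one oscillator, take $\sigma=1$ and $h_p=pu$. The remaining drift $f_i$ satisfies $|f_i|\le a$. With $s=\pi_+-\pi_-$,

$$
g=\zeta f_i+\tfrac12\zeta^2-|\zeta s|-\tfrac12(1-s^2).
$$

By symmetry, $b=0$ has the property in Lemma 3.2(a). We must therefore maximize $g-(1-s)/(2c)$ over $s\in[0,1]$. This function is convex, so the maximum is attained at an endpoint, and

$$
H_{i,c}=\zeta f_i+\tfrac12\zeta^2-\min\big\{|\zeta|,\tfrac12(1+1/c)\big\}.\tag{9.8}
$$

The formula also holds for $c=0$.

Represent the failure set as $X_u^1$, where $X_u=\{\max_i|x_i|\ge L+1\}$. By (9.8), $H_{i,c}\le0$ whenever $|\zeta|\le Z_c(a)$. Apply Theorem 4.1(ii) to $\mathcal B_i=Z_c(a)\sqrt{x_i^2+\delta^2}$, and let $\delta\to0$. Theorem 3.4 then gives the lower bound.

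For the upper bound, let $\mathcal B$ be a $c$-CBF with $\lambda>\gamma$ and tolerance $r<1$, where $L'=L+1-r\le T$. For a speed $v\ge1$ and $0\le t\le L'/v$, define the continuous function

$$
\Phi(t)=\min\{\mathcal B(t,x):x_1=vt,\ |x_i|\le L'\text{ for }i\ge2\}.
$$

Then $\Phi(0)\le\gamma$ and $\Phi(L'/v)\ge\lambda$.

As long as $\Phi(t)<\lambda$, a minimizer lies in the open safe box. The piece given by (3.5) at that point has a local minimum in $x_2,\dots,x_N$, so its derivatives in those variables vanish. By (4.1), the upper right derivative of $\Phi$ is at most $\sup_\zeta(v\zeta-H_{1,c})$. Integrating up to the first time at which $\Phi$ reaches $\lambda$, and using (9.8), we obtain

$$
\lambda-\gamma\le\frac{L'}{2v}\min\big\{(v+1+a)^2,\ (v+a)^2+1+1/c\big\}.
$$

The choices $v=1+a$ and, for $c>0$, $v=\sqrt{a^2+1+1/c}$ give $J_c(r)\le L'Z_c(-a)$. Letting $r\uparrow1$ in (3.6) proves the upper bound. Finally, $|Z_c(\pm a)-Z_c(0)|\le2a$, which gives (7.1). ∎
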